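# A Short Proof of the Mistake Bound for Learning Total Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Rivest and Schapire showed that a total order on $n$ objects can be learned from adversarially chosen comparisons, in polynomial time and with high probability, with at most $n\lg n+(\lg e)\lg n$ mistakes. Their proof calls on an approximation scheme for counting linear extensions. We give a short proof that calls on no outside result. The learner shuffles orders consistent with its data and lets them vote. The shuffle is analyzed by comparing two orders prefix by prefix: a move makes the expected disagreement at one prefix no larger than the average of the disagreements at its two neighbors. The resulting mistake bound is $\lceil\lg n!\rceil$.

**Keywords:** Total Orders, Mistake-Bounded Learning, Halving Algorithm, Linear Extensions, Coupling

## 1 Introduction

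A ranking must often be used before it is fully known. For example, a shop may have to guess which of two products a customer prefers, and find out only afterwards whether it guessed well. With unlimited time, a learner could follow the majority of the rankings that are still possible, and would err at most $\lg n!$ times. The difficulty is to do as well in polynomial time.

Goldman, Rivest and Schapire [6, Theorem 13] gave a randomized polynomial-time learner that makes at most $n\lg n+(\lg e)\lg n$ mistakes with probability at least $1-\delta$. This is their main theorem on total orders, and it is the theorem we reprove. (Their results on matrices with few row types are independent of it.) They reduce the problem to approximately counting the linear extensions of a partial order, and most of the work lies in the counting scheme they cite. That scheme can now be replaced by a sampler, whose convergence must then be proved.

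Our contribution is a simpler proof of convergence. It rests on two observations about the number of objects shared by the first $k$ places of two orders. If the known comparisons are ignored, a random exchange of neighbors averages this number exactly. Enforcing the comparisons afterwards cannot make it smaller. These observations take the place of the volume estimates, path coupling or bounding chains of earlier proofs.

Section 2 sets out the model. Section 3.1 reviews earlier work and credits the ideas we borrow. The entire proof is in Sections 3.2 and 3.3. Section 4 compares it with the alternatives and gives two open problems.

## 2 Learning Scenario and Mistake Bound Model

The *target* is an unknown total order on $\{1,\ldots,n\}$. In each *trial* an adversary presents an instance $(i,j)$, the learner predicts whether $i$ precedes $j$, and the true answer is revealed. A wrong prediction is a *mistake*. As in [6], no instance is repeated, so there are at most $n^2$ trials.

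The adversary has unlimited computing power and may choose each instance after seeing everything that happened in earlier trials. It may even postpone choosing the target, provided that some total order agrees with all its answers. We assume $n\ge2$, since for $n=1$ there is nothing to learn.

Let $R$ be the set of pairs $(u,v)$ for which the feedback so far says that $u$ precedes $v$. An order *violates* $(u,v)\in R$ if it puts $v$ before $u$. Let $\mathcal V$ be the set of orders that violate no pair of $R$. Thus $\mathcal V$ starts with $n!$ members and is never empty.

We write an order as a list $x=x_1\cdots x_n$ and call the set $x[k]=\{x_1,\ldots,x_k\}$ its *$k$-prefix*. The *disagreement* of two orders at $k$ is

$$d_k(x,y)=k-\bigl|x[k]\cap y[k]\bigr|.$$

Note that $d_0=d_n=0$, that $0\le d_k\le\min\{k,n-k\}$, and that $x=y$ exactly when every $d_k$ is zero.

## 3 Learning a Total Order

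### 3.1 The Halving Algorithm and Random Sampling

The halving algorithm [3, 10] predicts with the majority of $\mathcal V$. Goldman, Rivest and Schapire observed that an approximate majority suffices, an idea they attribute to Warmuth. They obtain one from the work of Dyer, Frieze and Kannan [4] or of Matthews [11]. We keep this outline, but find the approximate majority by polling random members of $\mathcal V$.

Karzanov and Khachiyan [8] proposed sampling from $\mathcal V$ by exchanging neighboring objects, and analyzed this walk geometrically. The simplest analyses we know, and the closest to ours, are the following.

- Bubley and Dyer [2] measure distance by cheapest sequences of transpositions within $\mathcal V$, a metric related to Spearman's footrule. They examine by cases two orders that differ by one transposition, and then apply their path coupling theorem. Wilson [13] refines this argument by reweighting the transpositions.
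- Huber [7] runs an auxiliary chain of partly filled lists. He checks by cases that it bounds the positions of the objects, and then estimates the time until all its blanks disappear.

More recently, Wang [12] used optimal transport to prove optimal mixing of a faster shuffle.

We borrow several ideas. The moves are those of Karzanov and Khachiyan. The matching of coins goes back to Aldous's coupling for unconstrained shuffling [1], and versions of it appear in [2, 7]. The parabola $k(n-k)$ is from Bubley and Dyer, and Wilson uses averaging of prefix counts for unconstrained shuffles. The second step of Lemma 1 is the familiar fact that shifting two sets [5], like a compare-exchange in a sorting network [9], does not shrink their intersection.

What we have not found elsewhere is Lemma 1, which treats an arbitrary pair of constrained orders directly. For two orders one transposition apart, it amounts to the calculation in [2, 13]. The point is that the general pair can be handled more easily than this special one.

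### 3.2 Shuffling a Consistent Order

In this section $R$ is fixed. For $1\le k<n$, a *$k$-move* on $x\in\mathcal V$ has two steps.

1. **Propose.** Toss a fair coin to decide which of $x_k,x_{k+1}$ takes place $k$. The other takes place $k+1$.
2. **Undo.** If the proposed list violates a pair of $R$, restore $x$.

The only pair that a proposal can violate is $(x_k,x_{k+1})$, and the only prefix that can change is $x[k]$. The move selects uniformly among the one or two members of $\mathcal V$ that agree with $x$ outside places $k$ and $k+1$. It therefore preserves the uniform distribution on $\mathcal V$.

**Lemma 1** *For any $x,y\in\mathcal V$, the coins of a $k$-move on $x$ and a $k$-move on $y$ can be matched so that the results $x',y'$ satisfy*

$$\mathbb E\,d_k(x',y')\le\frac{d_{k-1}(x,y)+d_{k+1}(x,y)}{2}.$$

**Proof:** Let $A=x[k-1]$ and $B=y[k-1]$. Write $\{x_k,x_{k+1}\}=\{a,a'\}$ and $\{y_k,y_{k+1}\}=\{b,b'\}$. Interchanging the names $b,b'$ if necessary, we have $a\ne b'$ and $a'\ne b$. Use a single coin: on heads propose $a$ and $b$ for place $k$, and on tails propose $a'$ and $b'$.

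First consider the proposals. Identify sets and objects with their indicator vectors, so that the size of an intersection is a dot product. Since $a\cdot b'=a'\cdot b=0$,

$$(A+a)\cdot(B+b)+(A+a')\cdot(B+b')=A\cdot B+(A+a+a')\cdot(B+b+b').$$

The right side is $(k-1-d_{k-1})+(k+1-d_{k+1})$. Hence the expected disagreement at $k$ of the two proposals is exactly $(d_{k-1}+d_{k+1})/2$.

Now undo the illegal proposals one at a time. Undoing one replaces $v$ by $u$ in its $k$-prefix, where $(u,v)\in R$ is the pair it violates. This can shrink the intersection only if the other $k$-prefix contains $v$ but not $u$. In that event the other list also violates $(u,v)$, so undoing it makes the same replacement, and undoing both leaves the size of the intersection unchanged. Thus the disagreement does not grow. ∎

A *sweep* performs the $k$-moves for $k=1,\ldots,n-1$ in turn. Put

$$T=2n^2\lceil\lg n\rceil,\qquad \epsilon=\frac1{8n^2}.$$

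**Lemma 2** *Start from any member of $\mathcal V$ and perform $T$ sweeps. For every $\mathcal S\subseteq\mathcal V$, the result lies in $\mathcal S$ with probability at most $|\mathcal S|/|\mathcal V|+\epsilon$.*

**Proof:** Alongside the given order $x$, shuffle an order $y$ that starts uniform on $\mathcal V$, matching each move as in Lemma 1. Then $y$ remains uniform, so it suffices to show that $\Pr[x\ne y]\le\epsilon$ at the end.

Let $w_k=k(n-k)$ and $\lambda=1-4/n^2$. Since $w_k\le n^2/4$,

$$\frac{w_{k-1}+w_{k+1}}2=w_k-1\le\lambda w_k .$$

Suppose that $\mathbb E\,d_j\le c\,w_j$ for all $0\le j\le n$, as holds initially with $c=1$. By Lemma 1, a $k$-move improves the bound at $k$ to $\lambda c\,w_k$, and it changes no other $d_j$. A sweep therefore replaces $c$ by $\lambda c$. After $T$ sweeps,

$$\Pr[x\ne y]\le\sum_k\mathbb E\,d_k\le n^3\lambda^T\le n^3e^{-4T/n^2}\le n^{-5}\le\epsilon .$$

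∎

### 3.3 Application to Learning

We can now describe the learner. Given $0<\delta<1$, let $N=32n^4\lceil\lg(n^2/\delta)\rceil$.

*ShuffleAndVote*$(i,j)$

1. Find one member of $\mathcal V$ by topologically sorting $R$.
2. Make $N$ copies of it, and give each copy $T$ sweeps with fresh, independent coins.
3. Predict that $i$ precedes $j$ if and only if this holds in more than half of the copies.
4. If $i\ne j$, add the revealed comparison to $R$.

**Theorem 1** *The algorithm ShuffleAndVote runs in time polynomial in $n$ and $\lg\frac1\delta$. Against any adversary, with probability at least $1-\delta$, it makes at most $\lceil\lg n!\rceil$ mistakes. In particular it makes at most $n\lg n+(\lg e)\lg n$ mistakes.*

**Proof:** A prediction takes one topological sort and fewer than $NTn$ moves. Each move uses one random bit and one lookup in $R$. This proves the time bound.

Fix a trial, and condition on its instance and on all earlier events. Call an answer *poor* if fewer than $(\frac12-2\epsilon)|\mathcal V|$ members of $\mathcal V$ agree with it. At most one of the two answers is poor. By Lemma 2, the copies vote for it independently, each with some probability $p\le\frac12-\epsilon$. It receives at least half of the votes with probability

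$$\sum_{r\ge N/2}\binom Nr p^r(1-p)^{N-r}\le 2^N\bigl(p(1-p)\bigr)^{N/2}\le(1-4\epsilon^2)^{N/2}\le e^{-2\epsilon^2N}\le\frac{\delta}{n^2}.$$

There are at most $n^2$ trials, so with probability at least $1-\delta$ no prediction is poor.

Suppose this happens, and let $M\le n^2$ be the number of mistakes. A mistake removes from $\mathcal V$ every order that agreed with the prediction, leaving at most a fraction $\frac12+2\epsilon$. Since $\mathcal V$ is never empty,

$$1\le n!\left(\tfrac12+2\epsilon\right)^M\le n!\,2^{-M}e^{4\epsilon n^2}=n!\,2^{-M}\sqrt e .$$

Thus $2^M<2\cdot n!$, which gives $M\le\lceil\lg n!\rceil$. Finally, $2\cdot n!\le n^n$ for $n\ge2$, so $M<n\lg n$. ∎

The slightly better mistake bound comes only from our choice of accuracy. The reduction in [6] would also yield it if run with a smaller error parameter.

## 4 Conclusions and Open Problems

We have proved the mistake bound for total orders from first principles. Every route to the theorem that we know ends with an approximate halving argument like that of Section 3.3. Table 1 lists what each needs before that point.

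| Route | Ingredients |
|---|---|
| Goldman, Rivest and Schapire [6] | Reduction to counting; volume approximation [4] or a continuous random walk [11] |
| Karzanov and Khachiyan [8] | Isoperimetric inequality; conductance bound on mixing |
| Bubley and Dyer [2], Wilson [13] | Shortest-path metric and its diameter; case analysis for one transposition; path coupling theorem |
| Huber [7] | Auxiliary bounding chain; case analysis for its invariant; absorption time of the blanks |
| This paper | One dot-product identity; the undo step; comparison with a parabola |

Table 1: Ways of obtaining an approximate majority.

The simpler analysis still gives $O(n^3\log n)$ moves per sample, the same order as in [2, 7, 13]. The full learner makes $O(n^7\log n\,\log(n/\delta))$ moves per prediction, a figure we have not tried to optimize. It would be useful to know how far this can be lowered by reusing the shuffled copies from one trial to the next. We also do not know whether a deterministic polynomial-time learner can achieve $(1+o(1))\,n\lg n$ mistakes.
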